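# The Price of Information in Incentivized Federated Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an incentivized federated bandit, $M$ players face the same $N$ arms for $T$ rounds and pay a price $B$ whenever they buy observations from a server. Pavamana and Singh recently bounded the total group regret by $O(N\min\{M,B+1\}\log T+MB\log T)$. We remove the factor $\min\{M,B+1\}$ and determine the correct coefficient of the price. Let $H=\sum_{k:\Delta_k>0}\log T/\Delta_k$. In their model the server broadcasts pull counts for free, and we obtain total regret $O(H+M\Delta_{\max})$ at every price. Without the broadcast, we obtain $O(H+MB\Lambda+M\Delta_{\max})$, where

$$\Lambda=\log\Big(2+\frac{\log M}{\log\log T}\Big)+\frac{\log N}{\log\log T}.$$

This coefficient does not depend on the gaps and does not grow with the horizon. A matching lower bound shows that it is optimal over a wide range of prices, provided $M$ is at least polylogarithmic in $T$. In both settings, the algorithm also attains the Lai–Robbins constant and can divide its regret equally among the players.

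## I. Introduction

A learner in a stochastic multi-armed bandit must sample inferior arms in order to rule them out. An arm whose mean is $\Delta_k$ below the best typically costs regret of order $\log T/\Delta_k$ [2], [3]. When several players face the same arms, pooling their observations lets them pay this cost once instead of $M$ times.

Pooled data is seldom free. A platform that collects product ratings, for instance, may charge for access to them. Pavamana and Singh [1] model this with a server that rewards every upload and sells the accumulated observations of one arm at price $B$. Total regret is the pulling regret plus the amount spent. For their Buying-UCB algorithm, they bound the group pulling regret by

$$8\min\{M,B+1\}\,H+O\Big(MN\sum_k\Delta_k\Big)\tag{1}$$

and the group buying cost by $O(MB\log T)$ [1, Theorems 1–3].

These bounds suggest that a high price destroys the benefit of collaboration. We show that the price need only enter through an additive term, and we identify that term.

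### A. Related Work

Several cooperative algorithms combine low regret with little communication.

- DPE2 [4] has asymptotically optimal group regret and a gap-dependent number of messages. Its leader bears the exploration cost.
- UCB-TCOM [5] balances the regret and uses $O(MN\log\log T)$ messages.
- DoE-bandit [6] has individual regret $O(H/M)$ and uses $O(MN\log(1/\Delta_{\min}))$ messages.
- DEMAB [7] has worst-case regret $O(\sqrt{MNT\log T})$ and communication $O(M\log(MN))$. Its gap-dependent version uses $O(M\log T)$ communication, and the accompanying lower bound is $\Omega(M)$.

Messages and purchases are different units, since one purchase returns data from all players. The closest counterparts of $\Lambda$ are therefore the numbers of synchronizations in [6], [7], which are of order $\log(1/\Delta_{\min})$, $\log(MN)$ or $\log T$. For large $M$ and $N$, our coefficient is $O(\log\log M+\log N/\log\log N)$. Karpov and Zhang [8] prove lower bounds for synchronized communication rounds, tight up to logarithmic factors. Our lower bound counts expected purchases made at arbitrary, player-specific times, and it is tight up to a constant.

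In batched learning, doubly logarithmic schedules appear in [9], [10]. Asymptotically optimal regret with a constant expected number of batches is known [11], [12], and [13] gives a related collaborative result. Those constant counts hold for a fixed instance as $T\to\infty$, whereas our main bounds are uniform over instances and horizons. Instance-adaptive schedules for best-arm identification are studied in [14].

Communication through arm choices is familiar from bandits with collisions [15]. Jung, Kannan and Lutz [16] show that pull counts alone can let an observer free-ride on a learner.

**Our Contributions.**

1. In the model of [1], we reduce the total group regret to $O(H+M\Delta_{\max})$ for every $B$.
2. Our main upper bound is $O(H+MB\Lambda+M\Delta_{\max})$. It holds even when the server reveals nothing for free.
3. We prove a matching lower bound on $\Lambda$ for such a server.
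4. We show that the same algorithm attains the Lai–Robbins constant. With a shared random seed, each player bears a $1/M$ share of the expected regret. Individual regret bounds were left open in [1].

**Organization of the Paper.** Section II gives the model and Section III the algorithm. Section IV states the results, and Section V concludes. All proofs are in the appendices.

## II. System Model

There are $M\ge2$ players and $N$ arms. The horizon $T\ge16$ is known, and $2\le N\le T$. In round $t$, player $p$ pulls an arm $A_p(t)$. Each pull of arm $k$ gives an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_k$.

As in the buying analysis of [1], there is a unique optimal arm $k^\star$, with mean $\mu_*$. Put $\Delta_k=\mu_*-\mu_k$, and let $\Delta_{\max}$ and $\Delta_{\min}$ be the largest and smallest positive gaps.

All observations are uploaded. Before pulling in round $t$, a player may buy arm $k$ at price $B$. She then holds the record (player, round, reward) of every earlier pull of $k$. We consider two servers.

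- The **broadcasting server** also publishes every player's pull counts in every round. This is the model of [1].
- The **silent server** publishes nothing. An algorithm for this server runs unchanged in the model of [1].

The upload payments do not depend on the policy, so they cancel from the regret. The expected regret of player $p$ is

$$R_p=\underbrace{\mathbb E\sum_{t=1}^T\Delta_{A_p(t)}}_{R_p^{\rm pull}}+\underbrace{B\,\mathbb E[\text{number of purchases by }p]}_{R_p^{\rm buy}}.$$

Summing over players gives $R_{\rm group}=R^{\rm pull}_{\rm group}+R^{\rm buy}_{\rm group}$. As in [1], the players jointly minimize this quantity. The *loss* of a collection of pulls is the sum of their gaps.

Logarithms are natural unless a base is shown, and $\mathrm{kl}$ is the Bernoulli relative entropy. The letter $C$ denotes a universal constant that may change between occurrences. We write

$$\ell=\log T,\qquad H=\sum_{k\ne k^\star}\frac{\ell}{\Delta_k},\qquad \Lambda=\log\Big(2+\frac{\log M}{\log\ell}\Big)+\frac{\log N}{\log\ell}.$$

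## III. An Elimination-based Algorithm

The algorithm has a parameter $b\ge0$, the price for which it plans. Set

$$J=\min\{T,\lceil\log_2(MT)\rceil\},\qquad L=16+\log(NTJ),\qquad K=L^{1/4}.$$

Then $K\ge2$, $\ell\le L\le9\ell$, and $4Ne^{-L}\le1/(TJ)$.

The players maintain a common state $(S,\varepsilon)$, where $S$ is a set of arms and $0<\varepsilon\le1$. The state is *valid* if $k^\star\in S$ and every arm of $S$ has gap at most $\varepsilon$. All ties are broken by index.

### A. Data Collection through the Server

A *call* collects $n_k\ge0$ fresh samples of each arm $k\in S$, where $|S|\ge2$. It makes all the sample means known to all players, using one purchase each. A call has a designated *board arm* $a\in S$. Let $a'$ be the first arm of $S\setminus\{a\}$.

List $n_k$ copies of each arm in order, and put $w=\lceil\sum_kn_k/M\rceil$. Player $p$ receives entries $(p-1)w+1,\dots,pw$, as far as they exist. If the list is empty, the call is skipped.

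1. **Sample ($w$ rounds).** Each player pulls her entries. She converts each reward $r$ into a coin flip with success probability $r$.
2. **Report ($w$ rounds).** She takes her arms in order. For an arm with $c$ entries and $s$ successes, she uses $c$ rounds, pulling $a'$ in the $s$-th and $a$ in the others. If $s=0$, she pulls $a$ throughout.
3. **Read.** Every player buys arm $a$.

Unused rounds are spent on $a$. The reporting rounds missing from the record of $a$ reveal every success count. With a broadcasting server, the pull counts reveal the same information, so no purchase is made.

### B. Arm Pulling Decisions

A *phase* replaces $(S,\varepsilon)$ by $(S',\varepsilon')$, with $\varepsilon'$ given by (2) below. Put

$$\eta=\varepsilon'/4,\qquad m=\lceil K/(2\eta^2)\rceil,\qquad n=\lceil L/(2\eta^2)\rceil.$$

The phase makes four calls.

1. **Pilot.** Sample each arm of $S$ $m$ times, with the first arm of $S$ as the board. Call the means $x_k$. Let $F$ consist of the $\lceil|S|/K^2\rceil$ arms with the largest $x_k$.

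2. **Benchmark.** Sample each arm of $F$ $n$ times, with the first arm of $F$ as the board. Call the means $y_k$. Let $a=\arg\max_{k\in F}y_k$ and $\theta=y_a-\eta$.

3. **Test.** Use board $a$. For each $k\in S\setminus\{a\}$ with $x_k+3\eta\le\theta$, collect
$$n_k=\max\Big\{m,\Big\lceil\frac{L}{\mathrm{kl}(x_k+2\eta,\theta)}\Big\rceil\Big\}$$
samples, with mean $z_k$. Discard $k$ if $z_k\le x_k+2\eta$.

4. **Finish.** Use board $a$. Sample each undiscarded arm of $S$ $n$ times. Let $S'$ consist of those whose new mean is within $2\eta$ of the largest new mean.

The pilot is cheap and has low confidence. It only decides how the later samples are allocated, and every elimination is made at high confidence. This lets a phase improve the precision by a factor $K$ at a constant-factor cost in expected loss.

### C. The Buying Decision

Each player makes at most four purchases per phase, so the step size controls the spending. We take

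$$\varepsilon'=\min\Bigg\{\frac{\varepsilon}{K},\ \sqrt{\frac{L|S|\varepsilon}{M(b+\varepsilon)}}\Bigg\}.\tag{2}$$

The second term lengthens the phase when sampling is cheap relative to buying.

When the price is high, the players first learn alone. Let $I\ge0$ be the least integer with $2^INL\ge b$. In the *warm-up*, each player starts with all arms and performs steps $i=1,\dots,I$. Step $i$ lasts $N\lceil8L4^i\rceil$ rounds. She samples each of her active arms $\lceil8L4^i\rceil$ times and spends the remaining rounds on any active arm. She then keeps the arms whose mean in this step is within $2^{-i-1}$ of the largest.

If $I\ge1$, player 1 announces her final set in $N$ further rounds. In the $k$-th of these, she pulls arm 1 if $k$ is in her set and arm 2 otherwise. The other players pull arm 1. Everyone then reads arm 1, as in a call.

**Algorithm 1: Buying-Elimination$(b)$**

1. Run the warm-up. Let $S_1$ be player 1's set (all arms if $I=0$), and let $\varepsilon_1=2^{-I}$.
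2. For $j=1,2,\dots$, while $|S_j|\ge2$, run a phase from $(S_j,\varepsilon_j)$ to obtain $(S_{j+1},\varepsilon_{j+1})$.
3. Once a single arm remains, pull it and buy nothing further.

Play stops at round $T$, wherever this falls.

**Remark 1.** Several ingredients come from earlier work. Separate learning before joint elimination is used in [7], and square-root step sizes in [9], [10]. The shortlist argument follows median and aggressive elimination [17], [18]. Testing against a nearly optimal arm follows [19], and sizing a test from a pilot follows [11]. The coin flips come from [20], and reporting through pulls is in the spirit of [15]. The new parts are their combination in Lemma 1, the phase count in Lemma 2, and the matching lower bound.

## IV. Regret Analysis

### A. Group Regret and Group Buying Cost

For a phase with state $(S,\varepsilon)$, define

$$W=\sum_{k\in S\setminus\{k^\star\}}\frac{L}{\max\{\Delta_k,\varepsilon'\}},\qquad D=\max_{k\in S}\Delta_k.$$

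We write $W_j$ and $D_j$ for their values in phase $j$.

**Lemma 1.** *Condition on the history before a phase, and suppose its state is valid. Then the next state is valid with probability at least $1-1/(TJ)$, and the expected group loss of the phase is at most $C(W+Mb+MD)$.*

**Lemma 2.** *If phases $1,\dots,j_0$ are all run from valid states, then*

$$\sum_{j\le j_0}W_j\le27H,\qquad \sum_{j\le j_0}MD_j\le18H+2M\Delta_{\max},\qquad Mb\,j_0\le54H+28Mb\Lambda.$$

These lemmas are proved in Appendices B and C.

**Theorem 1.** *For every $b\ge0$ and either server, Algorithm 1 satisfies*

$$R^{\rm pull}_{\rm group}\le C\,(H+Mb\Lambda+M\Delta_{\max}).$$

*If $M$, $b$ and the instance are fixed, then*

$$\limsup_{T\to\infty}\frac{R^{\rm pull}_{\rm group}}{\log T}\le\sum_{k\ne k^\star}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_*)}.\tag{3}$$

*Proof.* See Appendix D.

**Theorem 2.** *With a silent server and $b=B$, every player satisfies*

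$$R_p^{\rm buy}\le C\,(H/M+B\Lambda).$$

*If $M$, $B$ and the instance are fixed, her expected number of purchases is at most $4+o(1)$ as $T\to\infty$.*

*Proof.* See Appendix E.

**Theorem 3.** *For every price $B\ge0$, Algorithm 1 has the following guarantees.*

*(a) With a broadcasting server and $b=0$, it makes no purchases, and*
$$R_{\rm group}\le C\,(H+M\Delta_{\max}).$$

*(b) With a silent server and $b=B$,*
$$R_{\rm group}\le C\,(H+MB\Lambda+M\Delta_{\max}).$$

*In both cases, (3) holds for the total regret $R_{\rm group}$. If the players first apply a common, uniformly random cyclic shift to their labels, then $R_p=R_{\rm group}/M$ for every $p$.*

*Proof.* See Appendix F.

**Remark 2.** By Pinsker's inequality, the right side of (3) is at most $\sum_{k\ne k^\star}1/(2\Delta_k)$. This improves the leading coefficient in (1) by a factor of at least $16\min\{M,B+1\}$, even with our buying cost included. For Bernoulli arms, (3) matches the Lai–Robbins lower bound [2] for policies with subpolynomial regret on every instance. That bound applies because one learner with $MT$ pulls can simulate the group.

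**Remark 3.** The factor $\min\{M,B+1\}$ can be removed without coded reports. Let the players buy every arm of $S$ after each call and average the raw rewards. After the warm-up, let them buy all arms and reconstruct player 1's set. The concentration bounds in Appendix A cover raw rewards, so the proofs are unchanged, except that the number of purchases grows by a factor of at most $N$. Taking $b=NB$ gives $R_{\rm group}\le C(H+MNB\Lambda+M\Delta_{\max})$.

### B. Optimality of the Buying Term

The coefficient $\Lambda$ cannot be improved, even if the learning term is allowed an extra factor $\log T$.

**Theorem 4.** *Suppose that*

$$M\ge2^{19}\ell^4,\qquad \max\{1,\,32N\ell^3/M\}\le B\le\sqrt{T/M}.$$

*If an algorithm for the silent server satisfies*

$$R_{\rm group}\le\ell H+\lambda MB$$

*on every Bernoulli instance with a unique optimal arm, then $\lambda\ge\Lambda/88$. This holds even if the players share randomness and each purchase reveals the entire past of all players.*

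*Proof.* See Appendix G.

**Remark 4.** In this range $B\ge1$, so $M\Delta_{\max}=O(MB\Lambda)$. Fix any sufficiently large constant $A$, and let $T\ge e^A$. Theorems 3 and 4 show that the least $\lambda$ for which $R_{\rm group}\le AH+\lambda MB$ is achievable is $\Theta(\Lambda)$.

Both terms of $\Lambda$ matter. For $N=2$ and $T=M^2$, it has order $\log\log M$. For $M=N$ and $T=N^2$, it has order $\log N/\log\log N$.

## V. Conclusion and Future Work

The price of information need not multiply the cost of exploration. If pull counts are public, the price can be avoided altogether. If they are not, it adds $O(B\Lambda)$ per player, and this is optimal in the range of Theorem 4.

The best coefficient outside that range remains open, in particular when $M$ is small and $N$ is large. Our algorithm uses the horizon, its finite-time constant is not optimized, and the analysis assumes a unique optimal arm. We have also assumed that the players follow the protocol. Making it an equilibrium for self-interested players is a natural next problem.

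## Appendix A: Preliminaries

Let $\bar X$ be the mean of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. By [21, Theorem 1], each of the events $\bar X\ge\mu+\eta$ and $\bar X\le\mu-\eta$ has probability at most $e^{-2n\eta^2}$. The same theorem gives

$$\mathbb P(\bar X\le x)\le e^{-n\,\mathrm{kl}(x,\mu)}\qquad(0<x<\mu).\tag{4}$$

Sample sizes are fixed before each call, so these bounds apply conditionally on the past.

We also use

$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}.\tag{5}$$

For $x<y$, the function $\mathrm{kl}(x,y)$ decreases in $x$ and increases in $y$.

A tested arm has $\theta-(x_k+2\eta)\ge\eta$. Hence (5) and the definitions give

$$m\le n_k\le n\le\frac{9L}{\varepsilon'^2},\qquad m\le\frac{9K}{\varepsilon'^2}.\tag{6}$$

**Lemma 3.** *A call with requests $(n_k)$ and board $a$ has group loss at most*

$$\sum_kn_k(\Delta_k+\Delta_a)+(3M+|S|)D.$$

*Proof.* The requested samples cost $\sum_kn_k\Delta_k$. The other pulls number $2Mw-\sum_kn_k\le\sum_kn_k+2M$, and each is a pull of $a$ or $a'$. Arm $a'$ is pulled at most once for each (player, arm) pair in the assignment. Since the players receive consecutive blocks of the list, there are at most $M+|S|$ such pairs. ∎

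We call $\sum_kn_k(\Delta_k+\Delta_a)$ the *main cost* of the call.

**Lemma 4.** *Suppose a set contains $k^\star$ and each of its arms has an estimate within $\eta$ of its mean. Keep the arms whose estimate is within $2\eta$ of the largest. Then $k^\star$ is kept, and every kept arm has gap at most $4\eta$.*

*Proof.* Every estimate is at most $\mu_*+\eta$, and that of $k^\star$ is at least $\mu_*-\eta$. So $k^\star$ is kept. A kept arm has estimate at least $\mu_*-3\eta$, and hence mean at least $\mu_*-4\eta$. ∎

## Appendix B: Proof of Lemma 1

**Validity.** Except with probability $Ne^{-L}$, we have $y_k\le\mu_k+\eta$ for all $k\in F$, and so $\theta\le\mu_*$. In that case, if $k^\star$ is tested, (4) shows that it is discarded with probability at most

$$\exp\big(-n_{k^\star}\mathrm{kl}(x_{k^\star}+2\eta,\mu_*)\big)\le\exp\big(-n_{k^\star}\mathrm{kl}(x_{k^\star}+2\eta,\theta)\big)\le e^{-L}.$$

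Except with probability $2Ne^{-L}$, all means in the finishing call are accurate to within $\eta$. By Lemma 4, the next state is therefore invalid with probability at most $4Ne^{-L}\le1/(TJ)$.

**Loss.** Since the state is valid and $|S|\ge2$,

$$D\le\varepsilon,\qquad L|S|/\varepsilon\le2W.\tag{7}$$

The remainder terms of Lemma 3 thus total at most $12MD+4|S|\le12MD+W$. It remains to bound the four main costs.

**Case 1: $\varepsilon'<\varepsilon/K$.** By (2) and (6), $n\le9M(b+\varepsilon)/(|S|\varepsilon)$. No call requests more than $n$ samples of an arm. The main costs therefore total at most

$$8|S|nD\le72M(b+\varepsilon)D/\varepsilon\le72M(b+D).$$

**Case 2: $\varepsilon'=\varepsilon/K$.** By (6),

$$n\varepsilon\le9K^2L/\varepsilon,\qquad m\varepsilon\le9K^3/\varepsilon\le9L/\varepsilon.\tag{8}$$

Let $G$ be the event that $F$ contains an arm of gap at most $2\eta$ and that $|y_k-\mu_k|\le\eta$ for all $k\in F$.

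Suppose $F$ has no such arm and $x_{k^\star}\ge\mu_*-\eta$. Then $k^\star\notin F$, so every $k\in F$ satisfies $x_k\ge x_{k^\star}>\mu_k+\eta$. The expected number of arms with $x_k>\mu_k+\eta$ is at most $|S|e^{-K}\le K^2|F|e^{-K}$. Markov's inequality and a union bound give

$$\mathbb P(G^c)\le e^{-K}+K^2e^{-K}+2Ne^{-L}\le(K^2+1)e^{-K}+1/T.\tag{9}$$

On $G$ we have $y_a\ge\mu_*-3\eta$. Consequently,

$$\Delta_a\le4\eta=\varepsilon',\qquad\theta\ge\mu_*-4\eta,\qquad n\Delta_a\le9W.\tag{10}$$

The last inequality is trivial if $a=k^\star$. Otherwise $n\Delta_a\le9L/\varepsilon'$, and $L/\varepsilon'$ is the term of $W$ belonging to $a$.

Let $G_k$ be the event that $|x_k-\mu_k|\le\eta$ and, if $k$ is tested, $z_k\le\mu_k+\eta$. Since $n_k\ge m$, we have $\mathbb P(G_k^c)\le3e^{-K}$. Thus $G\cap G_k$ fails with probability at most

$$\delta=(K^2+4)e^{-K}+1/T.$$

Moreover $K^2\delta\le C$, because $K^4e^{-K}$ is bounded and $K^2\le3\sqrt\ell$.

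*Pilot.* By (7) and (8), its main cost is at most $2|S|m\varepsilon\le36W$.

*Benchmark.* If $|S|>K^2$, then $|F|\le2|S|/K^2$, and the main cost is at most $2|F|n\varepsilon\le72W$. Otherwise $F=\{a\}$ and the main cost is $2n\Delta_a$. By (7), (8) and (10), its expectation is at most $18W+2n\varepsilon\delta\le CW$.

*Test and finish.* Let $q_k\le2n$ be the number of samples of $k$ requested in these two calls. Their main costs sum to $\sum_kq_k(\Delta_k+\Delta_a)$. The complement of $G\cap G_k$ contributes at most $4n\varepsilon\delta\le CL/\varepsilon$ to the expectation of the $k$-th term. By (7), these contributions sum to at most $CW$.

On $G\cap G_k$ there are three possibilities.

- If $k=k^\star$, the term is at most $2n\Delta_a\le18W$.

- If $0<\Delta_k<14\eta$, the term is at most $36n\eta\le81L/\varepsilon'\le CL/\max\{\Delta_k,\varepsilon'\}$.

- If $\Delta_k\ge14\eta$, then $k\ne a$, and (10) gives
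$$\theta-(x_k+2\eta)\ge\Delta_k-7\eta\ge\Delta_k/2\ge\eta.$$
So $k$ is tested, and $n_k\le m+3L/\Delta_k^2$ by (5). It is discarded, because $z_k\le\mu_k+\eta\le x_k+2\eta$. Hence $q_k=n_k$, and the term is at most $2\Delta_kn_k\le2m\varepsilon+6L/\Delta_k\le24L/\Delta_k$.

Summing over $k$ gives at most $CW$. ∎

## Appendix C: Proof of Lemma 2

We use throughout that $\varepsilon_{j+1}\le\varepsilon_j/2$ and that the sets $S_j$ are nonempty and decreasing.

**First bound.** Fix $k\ne k^\star$ and consider the phases $j\le j_0$ with $k\in S_j$. By validity, all but the last satisfy $\varepsilon_{j+1}\ge\Delta_k$. Their terms $L/\varepsilon_{j+1}$ at least double from one phase to the next, so they sum to at most $2L/\Delta_k$. The last phase contributes at most $L/\Delta_k$. Now sum over $k$ and use $L\le9\ell$.

**Second bound.** By (2), $\varepsilon_2\le\sqrt{LN/M}$. Since $D_1\le\Delta_{\max}$ and $D_j\le\varepsilon_j$,

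$$\sum_{j\le j_0}MD_j\le M\Delta_{\max}+2\sqrt{MLN}\le2M\Delta_{\max}+\frac{LN}{\Delta_{\max}}\le2M\Delta_{\max}+18H.$$

The middle step is the AM–GM inequality, and the last uses $N\le2(N-1)$.

**Third bound.** We may assume $b>0$. Define

$$u_j=\frac{Mb\,\varepsilon_j}{L|S_j|}.$$

If $u_j\le1$, then $Mb\le2W_j$ by (7). These phases contribute at most $54H$ to $Mb\,j_0$. It suffices to show that at most $28\Lambda$ phases have $u_j>1$.

By (2), $\varepsilon_{j+1}\le\varepsilon_j/\max\{K,\sqrt{u_j}\}$. Put $\xi_j=\log_Ku_j$ and $d_j=\log_K(|S_j|/|S_{j+1}|)\ge0$. Then

$$\xi_{j+1}\le\xi_j-\max\{1,\xi_j/2\}+d_j,\qquad\sum_jd_j\le\log_KN.$$

The function $\phi(\xi)=\log\max\{1,2+\xi\}$ is nonnegative, nondecreasing and 1-Lipschitz. For $0<\xi\le2$ we have $(2+\xi)/(1+\xi)\ge4/3$. For $\xi\ge2$ we have $(2+\xi)/(2+\xi/2)\ge4/3$. Therefore

$$\phi(\xi_{j+1})\le\phi(\xi_j)-\log(4/3)\,\mathbf 1\{u_j>1\}+d_j.$$

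The warm-up ensures $\varepsilon_1\le NL/b$, so $u_1\le MN$. Summing over $j$ gives

$$\log(4/3)\cdot\#\{j\le j_0:u_j>1\}\le\log(2+\log_KM)+2\log_KN\le8\Lambda.$$

The last step uses $\log K\ge\frac14\log\ell$ and $\log(2+4x)\le3\log(2+x)$ for $x\ge0$. Finally, $8/\log(4/3)<28$. ∎

## Appendix D: Proof of Theorem 1

Warm-up step $i$ and phase $i$ each take at least one round and at least $4^i$ pulls. Hence at most $J$ steps and at most $J$ phases begin by round $T$.

Losses are nonnegative, so we may let the run continue past $T$ and count only the first $J$ steps and phases. The final pulls of a single remaining arm are counted only up to $T$. If $I>J$, the actual run has no phases, and we count none.

**Warm-up.** By Hoeffding's inequality, a player's estimates in step $i$ are accurate to within $2^{-i-2}$, except with probability $2Ne^{-L}$. By Lemma 4, with probability at least $1-1/T$, her set after every counted step $i$ is valid at precision $2^{-i}$. Her loss in these steps is then at most

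$$\sum_{i=1}^I9NL4^i\cdot2^{1-i}\le72b,$$

since $2^INL<2b$ when $I\ge1$. If there is an announcement, it costs her at most $N\le b$. A failure costs her at most $T\Delta_{\max}$. The expected group loss of the warm-up is thus at most $73Mb+M\Delta_{\max}$.

**Phases.** Let $V_j$ be the event that phase $j$ is run and that the states of phases $1,\dots,j$ are valid. This event is determined before phase $j$ starts. By Lemmas 1 and 2,

$$\mathbb E\sum_{j\le J}\mathbf 1_{V_j}\,\mathrm{loss}_j\le C\,\mathbb E\sum_{j\le J}\mathbf 1_{V_j}(W_j+Mb+MD_j)\le C(H+Mb\Lambda+M\Delta_{\max}).\tag{11}$$

Let $\Phi$ be the event that a counted step of player 1, or a counted phase, turns a valid state into an invalid one. Then $\mathbb P(\Phi)\le2/T$, so $\Phi$ contributes at most $2M\Delta_{\max}$ to the regret. Outside $\Phi$, every phase of the actual run is included in (11), and a single remaining arm must be $k^\star$. This proves the finite-time bound.

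**Asymptotics.** Fix $M$, $b$ and the instance, and let $T\to\infty$. Then $L/\ell\to1$. For large $T$ we have $I=0$ and $K^2\ge N$, and the first phase has $\varepsilon'=1/K$ and $14\eta\le\Delta_{\min}$.

For this phase, let $G^*=G\cap\bigcap_kG_k$. By (9),

$$\delta^*:=\mathbb P\big((G^*)^c\big)\le(K^2+1+3N)e^{-K}+1/T=o(L^{-2}).$$

On $G^*$ we have $F=\{k^\star\}$ and $a=k^\star$. By Appendix B, every other arm is tested and discarded, so there is no second phase. Monotonicity of $\mathrm{kl}$ gives

$$n_k\le m+1+\frac{L}{\mathrm{kl}(\mu_k+3\eta,\ \mu_*-4\eta)}.$$

Since $m=O(L^{3/4})$, Lemma 3 bounds the loss of the whole run on $G^*$ by

$$\sum_{k\ne k^\star}\frac{L\Delta_k}{\mathrm{kl}(\mu_k+3\eta,\ \mu_*-4\eta)}+o(\ell).$$

Outside $G^*$, the first phase costs $O(Nn+M)=O(L^{3/2})$, which contributes $o(1)$ in expectation.

For the later phases, repeat (11) with the sum restricted to $j\ge2$. The middle sum vanishes on $G^*$ and is always $O(\ell)$ by Lemma 2. These phases therefore contribute $O(\delta^*\ell)=o(1)$. The event $\Phi$ contributes $O(1)$. Dividing by $\ell$ and using $\eta\to0$ gives (3). ∎

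## Appendix E: Proof of Theorem 2

A player buys at most once in the warm-up and at most four times per phase. Let $j_0=\sum_{j\le J}\mathbf 1_{V_j}$. The number of phases is at most $j_0+J\mathbf 1_\Phi$, and $J\,\mathbb P(\Phi)\le2$. By Lemma 2 with $b=B$,

$$R_p^{\rm buy}\le B\,(9+4\,\mathbb E j_0)\le216H/M+112B\Lambda+9B.$$

The first claim follows because $\Lambda\ge\log2$.

For fixed parameters and large $T$, a second phase occurs with probability at most $\delta^*$, and there is no warm-up. Since $J=O(\ell)$, the expected number of purchases is at most $4+4J\delta^*=4+o(1)$. ∎

## Appendix F: Proof of Theorem 3

With a broadcasting server no purchases are made, so (a) is Theorem 1 with $b=0$. Adding Theorems 1 and 2 gives (b).

For fixed parameters, the buying cost stays bounded as $T\to\infty$. Hence (3) extends to $R_{\rm group}$.

After a uniform cyclic shift, each player takes each of the $M$ roles with probability $1/M$. Reward distributions are the same for all players, so her expected regret is $R_{\rm group}/M$. ∎

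## Appendix G: Proof of Theorem 4

We construct one instance and many disjoint time windows. In each window, the players must make at least $M/2$ purchases in expectation. The change of measure at several scales is in the spirit of [8], [10].

**Instances.** Put

$$\rho=2^{19}\ell^4,\qquad h=\frac{MB}{8\ell^3}\ge4N,\qquad t_*=\frac{4MB^2}{\ell^2}\le T.$$

Let $\nu$ be the Bernoulli instance with $\mu_k=\frac12-\frac{k-1}{h}$.

For a scale $\sigma\in[1,h/4]$, set $\varepsilon=\sigma/h$ and $q=\min\{N,1+\lfloor\sigma\rfloor\}$. Note that $2\le q\le2\sigma$. For $k\le q$, let $\nu^k$ be obtained from $\nu$ by raising the mean of arm $k$ to $\frac12+\varepsilon$. This raises the mean by at most $2\varepsilon$, and every other arm then has gap at least $\varepsilon$.

All these instances have a unique optimal arm and means in $[\frac14,\frac34]$. In $\nu$, arm $i\ge2$ has gap $(i-1)/h$. In $\nu^k$, arm $i\ne k$ has gap at least $i/h$. Each instance therefore satisfies

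$$\ell H\le\ell^2h(1+\log N)\le2h\ell^3=MB/4,$$

and so

$$R_{\rm group}\le(\lambda+\tfrac14)MB.\tag{12}$$

The hypotheses imply $M\le T$. Since also $N\le T$, we have $\Lambda\le2\ell$. If $\lambda+\frac14>\ell$, the theorem follows at once. We may thus assume that $R_{\rm group}\le\ell MB$ on all these instances.

**Lemma 5.** *Suppose $\rho\sigma\le qM$ and $\sigma'\ge\rho\sigma^2/q$. Under $\nu$, the expected number of purchases in the rounds belonging to $(t_*/\sigma',\,t_*/\sigma]$ is at least $M/2$.*

*Proof.* Write the window as $(s,t]$. We have

$$\varepsilon t=32\ell B,\qquad t\varepsilon^2=\frac{\rho\sigma}{2048M},\qquad\frac st\le\frac q{\rho\sigma}\le\frac14.$$

In particular $t\ge4$, and the window contains at least $t-s-1\ge t/2$ rounds. Each of $t\varepsilon^2$ and $Ms\varepsilon^2$ is at most $q/2048$, so

$$(Ms+t)\varepsilon^2\le q/1024.\tag{13}$$

Fix a player $p$, and let $\pi_p$ be the probability under $\nu$ that she buys nothing in the window. Let $E_k$ be the event that she buys nothing there and pulls $k$ in at most half of its rounds. If she buys nothing, at least $q-1\ge q/2$ of the events $E_1,\dots,E_q$ occur. Hence

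$$\frac1q\sum_{k\le q}\mathbb P_\nu(E_k)\ge\frac{\pi_p}2.\tag{14}$$

Consider the following experiment. Draw all random seeds and run all players through round $\lfloor s\rfloor$. Then run only player $p$, stopping when she first requests a purchase or when the window ends.

Because the server is silent, her behavior until then does not depend on the other players' new observations. The experiment therefore determines each $E_k$, with the same probability as in the actual run. It uses at most $Ms+t$ pulls.

Let $P$ and $P_k$ be the laws of the experiment under $\nu$ and $\nu^k$, and let $\tau_k$ be its number of pulls of arm $k$. The divergence decomposition [3, Lemma 15.1] gives

$$\mathrm{KL}(P,P_k)=\mathbb E_\nu[\tau_k]\,\mathrm{kl}(\mu_k,\tfrac12+\varepsilon)\le32\varepsilon^2\,\mathbb E_\nu[\tau_k].$$

To apply it, we pad the stopped experiment with pulls of an uninformative dummy arm. The inequality follows from (5).

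By (13), these divergences average to at most $1/32$ over $k\le q$. By Pinsker's and Jensen's inequalities, the total variation distances average to at most $1/8$. Combining this with (14),

$$\frac1q\sum_{k\le q}\mathbb P_{\nu^k}(E_k)\ge\frac{\pi_p}2-\frac18.$$

Under $\nu^k$, the event $E_k$ costs player $p$ at least $\varepsilon t/4=8\ell B$. Summing over players and averaging over $k$ yields

$$\ell MB\ge8\ell B\sum_p\Big(\frac{\pi_p}2-\frac18\Big).$$

Thus $\sum_p\pi_p\le M/2$, and the expected number of purchases is at least $\sum_p(1-\pi_p)\ge M/2$. ∎

**Counting windows.** We apply Lemma 5 with $(\sigma,\sigma')=(\sigma_i,\sigma_{i+1})$ along each of two sequences.

1. Let $\sigma_i=\rho^i$, and use all $i\ge0$ with $\rho^i\le N$. Then $\sigma_i\le N\le h/4$ and $q\ge\sigma_i$. Since $\rho\le M$, both hypotheses of Lemma 5 hold.

2. Let $\sigma_i=\rho^{2^i-1}$, and use all $i\ge0$ with $\rho^{2^i}\le M$. Then $\sigma_i\le M/\rho\le h/4$ and $\sigma_{i+1}=\rho\sigma_i^2$. Both hypotheses hold again.

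Within each sequence the windows are disjoint. One of the two therefore supplies

$$g=1+\max\{\lfloor\log_\rho N\rfloor,\ \lfloor\log_2\log_\rho M\rfloor\}\ge1$$

disjoint windows. The expected buying cost under $\nu$ is at least $gMB/2$. By (12), $\lambda\ge g/2-1/4\ge g/4$.

Finally, $\log\ell\ge1$ gives $\log\rho\le18\log\ell$. Hence

$$\Lambda\le\log(2+18\cdot2^g)+18g\le22g,$$

and so $\lambda\ge\Lambda/88$. ∎
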